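# Dense finite-element spaces with non-dense convex intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** On any bounded Lipschitz polyhedron in $\mathbb R^N$, $N\ge2$, we construct nested conforming triangulations with vanishing mesh size and the following property. The union $Y$ of the piecewise affine finite-element spaces is dense in $W^{1,N}$, but for $1<p<\infty$ the $W^{1,p}$-closure of $\{w\in Y:|w|\le1\}$ contains no non-affine function of class $W^{2,1}_{\rm loc}$. On these meshes, the finite-element method converges for the Poisson problem, and it fails for the double obstacle problem with constant bounds for every non-zero load in $L^2$. A second sequence, which need not be nested, approximates $W^{2,\infty}$-functions to first order, while its discretized constraint sets Mosco converge to a finite-dimensional set. The range of exponents is sharp: for $1<p<\infty$, positive continuous bounds and vanishing mesh size, the Galerkin property in $W^{1,p}$ guarantees convergence of the constraint sets if and only if $p>N$. The meshes are strongly degenerate, and we prove that first-order counterexamples must contain exponentially small elements.

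## 1. Introduction

A conforming Galerkin method for a coercive linear problem in a Hilbert space $X$ converges as soon as the discrete spaces $X_n$ approximate every element of $X$. For a problem posed on a closed convex set $K\subset X$, the approximations must also be feasible. If the spaces are nested and $Y=\bigcup_nX_n$, the relevant condition is

$$\overline{K\cap Y}^X=K. \tag{1.1}$$

Hintermüller, Rautenberg & Rösel [1] showed that (1.1) governs the stability of a large class of discretization and regularization schemes. For $K=\{w:|w|\le\alpha\}$ with a positive continuous bound $\alpha$, they proved the Mosco convergence of several finite-element discretizations on shape-regular meshes [1, §5]. This paper asks whether shape regularity can be replaced by the one condition that is obviously needed, namely that the finite-element spaces approximate $X$.

Density of $Y$ in $X$ is known not to imply (1.1) in general [2]. For pointwise constraints in $W^{1,p}$ with $p\le N$, a counterexample is given in [1, Theorem 4.2]. There, $Y$ consists of continuous functions and the failure is caused by a discontinuous obstacle. Further positive results can be found in [3].

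On the finite-element side, shape regularity has been weakened to the maximum angle and circumradius conditions [4,5], and even these are not necessary for convergence [6]. Divergence on meshes made of flat triangles was studied in [4,7]. Kučera [8] analysed how bands of such triangles force discrete functions to be almost affine; see [9] for recent work on tetrahedra. These papers concern unconstrained problems, where divergence means that the spaces themselves fail to approximate. We are not aware of an earlier mesh sequence for which the spaces converge and their intersections with $\{|w|\le1\}$ do not.

In §2, we state that such sequences exist in $W^{1,p}$ for all $1<p\le N$, in particular in $H^1$ in every dimension $N\ge2$. We also prove that they do not exist for $p>N$. The threshold of [1, Theorem 4.2] thus reappears for a *constant* obstacle and for standard linear elements.

The basic construction is given in §3. It is a spiral of simplices that converts a second difference of a finite-element function into a spike of arbitrarily large height and arbitrarily small $W^{1,N}$-norm. The spike does not affect approximation in energy, but a pointwise bound forces the second difference to be small. We borrow two ideas. The first is that a flat element acts as a linear constraint on its nodal values [4,7,8]. The second is that tilings in which vertices lie on the edges of other tiles carry a mean value property, as in the T-graphs of Kenyon & Sheffield [10]. Spiral tilings by similar triangles are also known [11].

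In §4, we distribute spirals over a given mesh and obtain a refinement from which only functions with large maximum norm can profit. The counterexamples and their consequences for obstacle problems are deduced in §5.

## 2. Main results

### (a) Finite-element discretized convex sets

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded polyhedral Lipschitz domain and functions are scalar. The norms of $L^p(\Omega)$ and $W^{k,p}(\Omega)$ are $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$. A triangulation $\mathcal T$ is a finite face-to-face partition of $\bar\Omega$ into closed $N$-simplices of positive volume, called elements. Its mesh size is $h(\mathcal T)$, and $P_1(\mathcal T)$ is the space of continuous functions that are affine on each element.

Let $X$ be $W^{1,p}(\Omega)$ or $W^{1,p}_0(\Omega)$. A sequence $(\mathcal T_n)$ has the *Galerkin property in $X$* if

$$\operatorname{dist}_X(w,X\cap P_1(\mathcal T_n))\to0\quad\forall w\in X.$$

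We write $h_n=h(\mathcal T_n)$. For $\alpha\in C(\bar\Omega)$ with $\min\alpha>0$, set

$$K(X)=\{w\in X:|w|\le\alpha\text{ a.e. in }\Omega\}.$$

A *discretization* of $K(X)$ is any sequence of closed convex sets $K_n$ with

$$K(X)\cap P_1(\mathcal T_n)\subset K_n\subset\Big\{w\in X\cap P_1(\mathcal T_n):\min_T|w|\le\max_T\alpha\ \ \forall T\in\mathcal T_n\Big\}. \tag{2.1}$$

This covers the exact constraint, and also the constraints at barycentres, at nodes and on element means used in [1, §5]. For such sets, the quantity

$$[w]_{\mathcal T}:=\max_{T\in\mathcal T}\min_{x\in T}|w(x)|$$

satisfies $[w]_{\mathcal T_n}\le\max\alpha$ on $K_n$.

Recall that $(K_n)$ *Mosco converges* to $K$ if two conditions hold [12]:

- (M1) weak limits of subsequences of any $w_n\in K_n$ belong to $K$;
- (M2) every element of $K$ is the strong limit of some $w_n\in K_n$.

### (b) Counterexamples

The following two theorems are proved in §5. The meshes depend neither on $p$ nor on $\alpha$.

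**Theorem 2.1 (Nested meshes).** *Every triangulation $\mathcal T_0$ of $\Omega$ has successive refinements $\mathcal T_1,\mathcal T_2,\dots$ with $h_n\to0$ and the following properties.*

*(i) The Galerkin property holds in $W^{1,p}(\Omega)$ and $W^{1,p}_0(\Omega)$ for $1\le p\le N$.*

*(ii) Let $1<p<\infty$. Suppose that, along a subsequence, $w_n\in P_1(\mathcal T_n)$ converges weakly to $w$ in $W^{1,p}(\Omega)$ and $[w_n]_{\mathcal T_n}$ is bounded. Then $w$ is affine on every ball $B\subset\Omega$ for which $w\in W^{2,1}(B)$.*

In particular, for $1<p\le N$ the space $Y=X\cap\bigcup_nP_1(\mathcal T_n)$ is dense in $X$, whereas the closure of $K(X)\cap Y$ contains no non-zero function from $C_c^\infty(\Omega)$.

If nestedness is not required, one can retain the usual order of approximation and identify the limit set.

**Theorem 2.2 (First-order meshes).** *Every triangulation $\mathcal T_0$ of $\Omega$ has refinements $\mathcal T_n$, $n\ge1$, with $h_n\to0$ and the following properties, where $1<p<\infty$ is arbitrary.*

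*(i) For every $f\in W^{2,\infty}(\Omega)$ there are $v_n\in P_1(\mathcal T_n)$, vanishing on $\partial\Omega$ if $f$ does, such that*

$$\|f-v_n\|_{1,N}\le Ch_n\|f\|_{2,\infty},\qquad C=C(\mathcal T_0). \tag{2.2}$$

*(ii) Every discretization of $K(X)$ Mosco converges in $X$ to $K(X)\cap P_1(\mathcal T_0)$.*

*(iii) Let $x_T$ be the barycentre of $T$. The sets*

$$\{w\in W^{1,p}_0(\Omega)\cap P_1(\mathcal T_n):|\nabla w(x_T)|\le\alpha(x_T)\ \forall T\in\mathcal T_n\}$$

*Mosco converge to $\{w\in W^{1,p}_0(\Omega)\cap P_1(\mathcal T_0):|\nabla w|\le\alpha\text{ a.e.}\}$.*

*(iv) Each $S\in\mathcal T_0$ has an edge vector $e_S$ with the following property. If, along a subsequence, $w_n\in P_1(\mathcal T_n)$ converges weakly to $w$ in $W^{1,p}(\Omega)$ and $\max_Tw_n\ge-M$ for a fixed $M$ and all $T\in\mathcal T_n$, then $\partial_{e_S}^2w\le0$ as a distribution in the interior of $S$.*

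### (c) Sufficient conditions

The next result limits how much the counterexamples can be strengthened.

**Theorem 2.3.** *Let $1<p<\infty$ and let $(\mathcal T_n)$ be arbitrary triangulations with $h_n\to0$. Every discretization of $K(X)$ Mosco converges to $K(X)$ in each of the following cases.*

*(i) For some finite $q>N$ with $q\ge p$, the Galerkin property holds in the space obtained from $X$ by replacing $p$ with $q$.*

*(ii) We have $p\le N$, the approximation property of theorem 2.2(i) holds with some constant $C$, and the smallest element volume $\lambda_n$ of $\mathcal T_n$ satisfies $h_n|\log\lambda_n|^{1-1/N}\to0$.*

*Proof.* Let $\omega_\alpha$ be the modulus of continuity of $\alpha$. By (2.1), each $w_n\in K_n$ satisfies

$$|w_n|\le\alpha+\omega_\alpha(h_n)+h_n|\nabla w_n|\quad\text{a.e. in }\Omega, \tag{2.3}$$

which gives (M1).

By [1, Theorem 3.1 and (3.2)], the feasible functions in $C^\infty(\bar\Omega)$, or in $C_c^\infty(\Omega)$ in the Dirichlet case, are dense in $K(X)$. After scaling, it suffices to consider such a function $f$ with $|f|<\alpha$ on $\bar\Omega$. Condition (M2) follows if there are $v_n\in X\cap P_1(\mathcal T_n)$ converging to $f$ both in $X$ and uniformly. In case (i), the Sobolev embedding provides them.

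In case (ii), take $v_n$ from (2.2). The maximum modulus of an affine function on a simplex is at most a dimensional constant times its mean modulus. We apply this to $v_n-f(x_T)$ and use Trudinger's inequality $\|g\|_r\le Cr^{1-1/N}\|g\|_{1,N}$, $r\ge N$ [13]. This yields

$$\|v_n-f\|_\infty\le C\lambda_n^{-1/r}\|v_n-f\|_r+C_fh_n\le C_fh_n\big(\lambda_n^{-1/r}r^{1-1/N}+1\big).$$

Now choose $r=|\log\lambda_n|$. ∎

Theorems 2.1 and 2.3(i) give the following dichotomy.

**Corollary 2.4.** *Let $1<p<\infty$. The Galerkin property in $X$, together with $h_n\to0$, implies the Mosco convergence of the discretizations (2.1) to $K(X)$ for all mesh sequences if and only if $p>N$.*

Moreover, applying theorem 2.3(ii) to subsequences shows that any meshes with the properties of theorem 2.2 satisfy $\lambda_n\le\exp(-ch_n^{-N/(N-1)})$ for some $c>0$ and all large $n$.

## 3. Local constructions

A *complex* is a finite geometric simplicial complex $\mathcal C$ in $\mathbb R^N$. Equivalently, it is a finite family of simplices that is closed under taking faces and whose members have disjoint relative interiors. Its union is $|\mathcal C|$, and $h(\mathcal C)$ is the largest diameter of its simplices. We call $\mathcal C$ *interior to* $\mathcal T$ if $|\mathcal C|$ lies in the union of the interiors of the elements of $\mathcal T$. Set

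$$V(\mathcal C)=\{u\in C^{0,1}(\bar\Omega):u\text{ is affine on every simplex of }\mathcal C\}.$$

For intersecting simplices $\sigma,\tau$, Hoffman's error bound for linear inequalities [14] gives a constant $C$ such that

$$\forall x\in\sigma\ \forall y\in\tau\ \exists z\in\sigma\cap\tau:\quad|x-z|+|z-y|\le C|x-y|. \tag{3.1}$$

The same holds for polyhedral cones. Square brackets around points denote their convex hull.

### (a) Completion of a complex

We use the following extension lemma of Bing [15, §I.2]; see also [16, Lemma 5.1]. Since Bing's statement is three-dimensional, a proof is included in appendix A.

**Lemma 3.1 (Bing).** *A complex in the interior of an $N$-simplex is a subcomplex of a triangulation of that simplex.*

The next lemma shows that the added elements can be chosen so that they do not obstruct approximation.

**Lemma 3.2.** *Let $\mathcal C$ be interior to $\mathcal T$, let $\mathcal F\subset V(\mathcal C)$ be finite and let $\varepsilon>0$. There is a refinement $\mathcal T'$ of $\mathcal T$ that contains $\mathcal C$ as a subcomplex, satisfies $h(\mathcal T')\le h(\mathcal C)+\varepsilon$, and has the following property. For each $u\in\mathcal F$ there is $v\in P_1(\mathcal T')$, vanishing on $\partial\Omega$ if $u$ does, with $\|u-v\|_{1,N}\le\varepsilon$.*

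*Proof.* Extend $\mathcal C$ to a triangulation $\mathcal A$ of a large simplex $\Delta\supset\bar\Omega$. After starring the simplices of $\mathcal A\setminus\mathcal C$ in order of decreasing dimension, $\mathcal C$ is *full* in $\mathcal A$. This means that a simplex with all its vertices in $\mathcal C$ belongs to $\mathcal C$.

Let $\chi\in P_1(\mathcal A)$ be zero at the vertices of $\mathcal C$ and one at the other vertices. For $0<t<1$, cut $\mathcal A$ along $\{\chi=t\}$ and triangulate the resulting cells without further vertices. This gives a subdivision $\mathcal A_t$ in which $\mathcal C$ is again a full subcomplex. Each simplex of $\mathcal A_t$ that meets $|\mathcal C|$ lies within distance $t\operatorname{diam}\Delta$ of a single simplex of $\mathcal C$. Replacing $\mathcal A$ by some $\mathcal A_t$, we may assume from the start that the simplices meeting $|\mathcal C|$ lie in interiors of elements of $\mathcal T$.

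For $u\in\mathcal F$, let $g_u\in P_1(\mathcal A)$ equal $u$ at the vertices of $\mathcal C$ and zero at the other vertices. Then $g_u=0$ on $\partial\Omega$, and $r=u-g_u$ vanishes on $|\mathcal C|$. Extend $r$ to a Lipschitz function on $\mathbb R^N$, replace it by $\operatorname{sign}(r)(|r|-s)^+$ with small $s>0$, mollify, and interpolate on a fine uniform mesh. We obtain a continuous piecewise affine $\psi_u$ with $\|r-\psi_u\|_{1,N}\le\varepsilon$. It vanishes near $|\mathcal C|$, and also near $\partial\Omega$ if $u|_{\partial\Omega}=0$.

Choose $t\le\varepsilon/(2\operatorname{diam}\Delta)$ so small that all $\psi_u$ vanish on the simplices of $\mathcal A_t$ meeting $|\mathcal C|$. The remaining simplices form a subcomplex $\mathcal B$. Cut $\mathcal B$ by finitely many hyperplanes, including those of the facets of $\mathcal T$, and triangulate the cells. We can arrange that the resulting simplices have diameter at most $\varepsilon$ and that all $\psi_u$ are affine on them.

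By fullness, every simplex of $\mathcal A_t$ is a join $\sigma*\tau$ with $\sigma\in\mathcal C$ and $\tau\in\mathcal B$, either of which may be empty. Joining $\sigma$ to the pieces of $\tau$ subdivides $\mathcal A_t$ and leaves $\mathcal C$ unchanged. The part in $\bar\Omega$ is the required $\mathcal T'$, and we take $v=g_u+\psi_u$. ∎

### (b) Spiral triangulations

**Definition 3.3.** Let $z_0,z_1,z_2$ be affinely independent, and let $z_3=\mu_0z_0+\mu_1z_1+\mu_2z_2$ with $\mu_i>0$ and $\mu_0+\mu_1+\mu_2=1$. The *dart* $(z_0,z_1,z_2,z_3)$ is the non-convex planar quadrilateral

$$D=[z_0,z_1,z_3]\cup[z_1,z_2,z_3].$$

Its *spine* is $[z_1,z_3]$, and $\partial D$ is the union of its four sides. The *defect* of a function $u$ is

$$\gamma_D(u)=u(z_3)-\mu_0u(z_0)-\mu_1u(z_1)-\mu_2u(z_2).$$

The dart is *free* in a complex $\mathcal C$ if its two triangles belong to $\mathcal C$ and are the only simplices that properly contain the spine. In that case, $\mathcal C^-$ is the complex obtained by removing the spine and the two triangles.

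**Lemma 3.4.** *Let $D$ be a free dart in a complex $\mathcal C$ interior to $\mathcal T$. Let $\mathcal F\subset V(\mathcal C)$ be finite, $q>1$ and $\varepsilon>0$. There is a complex $\mathcal C'\supset\mathcal C^-$ interior to $\mathcal T$, whose new simplices have diameter at most $2\operatorname{diam}D$ and meet $|\mathcal C^-|$ only in $\partial D$, with the following properties.*

*(i) For each $u\in\mathcal F$ there is $u'\in V(\mathcal C')$ with $u'=u$ on $\partial\Omega$ and $\|u'-u\|_{1,N}\le\varepsilon$.*

*(ii) There is a new $N$-simplex $E$ such that*

$$\gamma_D(u)\ge-\varepsilon\Big(M+\max_{i\le2}|u(z_i)|+\|\nabla u\|_q\Big)$$

*whenever $M\ge0$, $u\in C^{0,1}(\bar\Omega)$ is affine on the new simplices, and $\max_Eu\ge-M$.*

*Proof.* Choose coordinates $x=(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}$ with $D\subset\{x''=0\}$ and $z_3=0$. For a function $u$, let $a_u(x')$ be the affine function that agrees with $u$ at $z_0,z_1,z_2$.

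*Step 1: A recursion.* Let $L$ be large and $k=\lceil L^{3/2}\rceil$. Put $\mu_j=L$ for $j\ge3$ and $s_j=\mu_j+\mu_{j+1}+\mu_{j+2}$. For a sequence $y=(y_j)$ of numbers or points, set

$$\gamma_j(y)=s_jy_{j+3}-\mu_jy_j-\mu_{j+1}y_{j+1}-\mu_{j+2}y_{j+2},$$

$$\rho_j(y)=\gamma_{j+1}(y)-\gamma_j(y)=\mu_j(y_j-y_{j+3})+s_{j+1}(y_{j+4}-y_{j+3}).$$

Define points $z_4,\dots,z_{k+3}$ and numbers $U_0,\dots,U_{k+3}$ by

$$\gamma_j(z)=0,\quad\gamma_j(U)=1\quad(0\le j\le k),\qquad U_0=U_1=U_2=0.$$

Then each $D_j=(z_j,\dots,z_{j+3})$ is a dart. Since $\rho_j(z)=0$, the point $z_{j+3}$ lies strictly between $z_j$ and $z_{j+4}$. Since $\rho_j(U)=0$, the numbers $U_j,U_{j+3},U_{j+4}$ are the values of an affine function at these three points.

As $L\to\infty$, we have $U_3,U_4,U_5=1+O(1/L)$ and

$$Lz_4\to-\mu_0z_0,\qquad Lz_5\to\tfrac12(\mu_2z_2-\mu_0z_0),\qquad Lz_6\to\tfrac16(\mu_2z_2-3\mu_0z_0). \tag{3.2}$$

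From index 6 onwards, each term of the sequences $(z_j)$ and $(U_j-j/(6L))$ is the arithmetic mean of the preceding three. Hence

$$U_j=1+\frac j{6L}+O(1/L)\quad\text{uniformly in }j\ge3. \tag{3.3}$$

Let $\zeta=(-1+\mathrm i\sqrt2)/3$. Then $|\zeta|=3^{-1/2}$ and $1+2\zeta+3\zeta^2=0$, so that $3\zeta^3=1+\zeta+\zeta^2$. It follows that $z_j=J_L(\zeta^j)$ for all $j\ge3$, where $J_L:\mathbb C\to\mathbb R^2$ is the real-affine map determined by the cases $j=3,4,5$. By (3.2), $LJ_L$ converges to an invertible affine map. The relation $1+2\zeta+3\zeta^2=0$ also shows that $z_*=J_L(0)$ is interior to $[z_{j+1},z_{j+2},z_{j+3}]\subset D_j$ for all $j\ge3$.

*Step 2: A triangulation of $D$.* For fixed $L$ and small $\delta\ge0$, define points $z_j^\delta$ by

$$z_j^\delta=z_j\quad(j\le3),\qquad\rho_j(z^\delta)=\delta(z_{j+1}-z_{j+3})\quad(0\le j<k). \tag{3.4}$$

Then $z_j^\delta=z_j+O(\delta)$, and consecutive quadruples still form darts $D_j^\delta$. For $j<k$, put

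$$T_j^\delta=[z_j^\delta,z_{j+1}^\delta,z_{j+4}^\delta],\qquad\Gamma_j^\delta=[z_j^\delta,z_{j+3}^\delta,z_{j+4}^\delta],\qquad Q_j^\delta=T_j^\delta\cup\Gamma_j^\delta.$$

Let $\delta>0$. By (3.4), the area of $\Gamma_j^\delta$ is of exact order $\delta$. Moreover, $z_{j+4}^\delta$ and $z_{j+1}^\delta$ lie strictly on the same side of the line through $z_j^\delta$ and $z_{j+3}^\delta$. Thus $[z_j^\delta,z_{j+4}^\delta]$ crosses the spine of $D_j^\delta$ at an interior point close to $z_{j+3}^\delta$, and $Q_j^\delta$ is a convex quadrilateral.

Insert the vertex $z_{j+4}^\delta$ into the triangle $[z_{j+1}^\delta,z_{j+2}^\delta,z_{j+3}^\delta]$, and replace the spine by the other diagonal of $Q_j^\delta$. This decomposes $D_j^\delta$ into $T_j^\delta$, $\Gamma_j^\delta$ and the two triangles of $D_{j+1}^\delta$. After $k$ such steps, we have a conforming triangulation of $D$ in which the four sides are not subdivided.

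There is a unique continuous function $W^\delta$ on $D$ that has the values $0,0,0,1$ at $z_0,\dots,z_3$ and is affine on each $Q_j^\delta$ and on both triangles of $D_k^\delta$. Indeed, its value at $z_{j+4}^\delta$ is found by affine extrapolation from $z_j^\delta,z_{j+1}^\delta,z_{j+3}^\delta$. For $\delta=0$, this gives $W^0(z_j)=U_j$. For fixed $L$, the functions $W^\delta$ are uniformly Lipschitz as $\delta\to0$, and they converge to $W:=W^0$ uniformly and in $H^1(D)$.

*Step 3: The spike has small energy.* In this step, $\delta=0$, we write $T_j=T_j^0$, and constants are independent of $L$. Set

$$r_j=3^{-j/2}/L,\qquad R(x)=|x-z_*|+r_k,\qquad d(x')=\operatorname{dist}(x',\partial D).$$

By step 1, the triangles $T_j$, $3\le j<k$, are uniformly shape-regular with diameter comparable to $r_j$, and $R$ is comparable to $r_j$ on them. The same is true, with $j=k$, for the two triangles of $D_k$. On all these triangles, (3.3) gives

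$$W=1+\frac j{6L}+O(1/L),\qquad|\nabla W|\le\frac C{LR}. \tag{3.5}$$

Let $H$ be affine on the two original triangles of $D$, with the values $0,0,0,1$ at $z_0,\dots,z_3$. Every $u\in V(\mathcal C)$ equals $a_u+\gamma_D(u)H$ on $D$, and $W=H$ on $\partial D$. The affine functions $W|_{T_0}$ and $W|_{T_1}$ differ from the two affine pieces of $H$ by $O(1/L)$ in $C^1$. The triangle $T_2=[z_2,z_3,z_6]$ has width $O(1/L)$. The gradient of $W$ on it is bounded, because $U_6-U_3=O(1/L)$ and the limit of $Lz_6$ is not parallel to $z_2$. Therefore,

$$|W-H|\le C/L,\qquad|\nabla W|\le C\quad\text{on }T_0\cup T_1\cup T_2. \tag{3.6}$$

By (3.1), $d(x')\le C\operatorname{dist}(x',|\mathcal C^-|)$ on $D$. We can thus fix $c_0\in(0,1)$ such that

$$\Lambda=\{x:x'\in D,\ |x''|\le2c_0d(x')\}$$

lies in the interior of an element of $\mathcal T$ and meets $|\mathcal C^-|$ only in $\partial D$. We claim that $W-H$ has a Lipschitz extension $G$ to $\mathbb R^N$, supported in $\Lambda$, with

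$$\|G\|_{1,N}\to0\quad\text{as }L\to\infty. \tag{3.7}$$

If $N=2$, extend by zero. The estimates above give $\|\nabla G\|_2^2\le C(L^{-1}+kL^{-2})\to0$.

Let $N\ge3$. Choose $\beta>0$, independent of $L$, such that the disc of radius $2\beta/L$ about $z_*$ lies in $D_3$ and the ball of radius $\beta/L$ about $z_*$ lies in $\Lambda$. The function

$$\Phi(x)=\frac1{3L\log3}\,\log^+\frac\beta{LR(x)}$$

is supported in this ball and satisfies $\|\nabla\Phi\|_N^N\le CkL^{-N}$. On the triangles in (3.5), we have $\Phi=j/(6L)+O(1/L)$ and $H=1+O(1/L)$. Together with (3.6), this shows that $G_1=W-H-\Phi$ satisfies

$$|\nabla G_1|\le C\Big(1+\frac1{LR}\Big),\qquad|G_1|\le C\min\{1/L,d\}\quad\text{on }D.$$

The bound by $d$ uses that $G_1=0$ on $\partial D$ and that $R\ge\beta/L$ wherever $d\le\beta/L$.

Let $\varphi$ be a Lipschitz cut-off function equal to one on $[0,1]$ and zero on $[2,\infty)$. With $\omega=\min\{c_0d,1/L,R\}$ on $D$, define

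$$G(x)=\Phi(x)+G_1(x')\,\varphi\big(|x''|/\omega(x')\big),$$

where the last term is zero unless $x'$ is interior to $D$. The gradient of that term is bounded by $C(1+1/(LR(x')))$. Hence

$$\|\nabla G\|_N^N\le CkL^{-N}+C\int_D\big(1+(LR)^{-N}\big)\omega^{N-2}\,dx'\le CL^{2-N}+CL^{-N}(k+\log L),$$

which proves (3.7).

For $u\in\mathcal F$, put $\tilde u=u+\gamma_D(u)G$. By (3.3) and (3.7), we can now fix $L$ so large that

$$\|\tilde u-u\|_{1,N}\le\varepsilon/2\quad\forall u\in\mathcal F,\qquad U_j\ge1/\varepsilon\quad(k\le j\le k+3). \tag{3.8}$$

*Step 4: The complex $\mathcal C'$ and assertion (i).* Let $\Theta^\delta=[z_k^\delta,z_{k+1}^\delta,z_{k+3}^\delta]$, and add the triangulation of step 2 to $\mathcal C^-$. For $N=2$, this defines $\mathcal C'$. In that case we set $F_j=\Gamma_j^\delta$ and $E=\Theta^\delta$. Assertion (i) holds for small $\delta$, with $u'=a_u+\gamma_D(u)W^\delta$ on $D$ and $u'=u$ elsewhere.

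For $N\ge3$, let $b_j$ be the barycentre of $T_j^0$ for $j<k$, and let $b_k$ be that of $\Theta^0$. Let $e_3,\dots,e_N$ be the coordinate vectors normal to $D$. For $0<\delta\le\eta$, add the following $N$-simplices and their faces:

- the simplices $F_j$, $0\le j<k$, spanned by $\Gamma_j^\delta$ and $b_j+\eta e_3,\dots,b_j+\eta e_N$;
- the $2^{N-2}$ simplices spanned by $\Theta^\delta$ and, for each $l=3,\dots,N$, one of the points $b_k+\delta e_l$ and $b_k-\eta e_l$.

Let $E$ be the simplex of the second kind that contains all the points $b_k+\delta e_l$.

Consider a point $x$ of one of these simplices with total barycentric weight $t>0$ on the vertices outside the plane. Then $0<|x''|\le t\eta$. Its projection $x'$ lies in the convex set $Q_j^\delta$, respectively $\Theta^\delta$, at distance at least $ct$ from the boundary of that set. Here $c>0$ is independent of small $\delta$ and $\eta$. These convex sets have disjoint interiors. For small $\eta$, the added simplices therefore lie in

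$$\{x:x'\in D,\ |x''|\le\omega_\eta(x')\}\subset\Lambda,\qquad\omega_\eta=\min\{c_0d,\eta\},$$

and we obtain a complex $\mathcal C'$ with the stated geometric properties. Define

$$u'(x)=\tilde u(x)+\big(a_u(x')+\gamma_D(u)W^\delta(x')-\tilde u(x)\big)\,\varphi\big(|x''|/\omega_\eta(x')\big),$$

with the same convention for the last term. This function equals $u$ on $|\mathcal C^-|\cup\partial\Omega$. It is affine on the new simplices, since $W^\delta$ is affine on their projections.

Recall that $\tilde u=a_u+\gamma_D(u)W$ on $D$. If $\delta$ is so small that $|W^\delta-W|\le\eta$, the factor in front of $\varphi$ is bounded by $C\omega_\eta$ on $\{|x''|\le2\omega_\eta\}$. Thus $\nabla(u'-\tilde u)$ is bounded independently of $\delta$ and $\eta$, and its support has measure $O(\eta^{N-2})$. Fixing $\eta$ small gives (i) for all sufficiently small $\delta$.

*Step 5: Assertion (ii).* Only $\delta$ remains to be chosen, and constants may now depend on $L$ and $\eta$. Let $u$ be as in (ii) and $y_j=u(z_j^\delta)$. The simplex $F_j$ has volume at least $c\delta$, so (3.4) gives

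$$|\rho_j(y)|=\delta\,\big|\nabla u|_{F_j}\cdot(z_{j+1}-z_{j+3})\big|\le C\delta^{1-1/q}\|\nabla u\|_q.$$

The sequence $y_j-a_u(z_j)-\gamma_D(u)U_j$ vanishes for $j\le3$ and has the same values of $\rho_j$ as $y$. By recursion, it is bounded by $C\delta^{1-1/q}\|\nabla u\|_q$.

For $N\ge3$, consider also the simplex spanned by $\Theta^\delta$, $b_k+\delta e_l$ and the points $b_k-\eta e_i$, $i\ne l$. It contains $b_k\in\Theta^\delta$ and has volume at least $c\delta$. Hence

$$|u(b_k+\delta e_l)-u(b_k)|\le C\delta^{1-1/q}\|\nabla u\|_q.$$

Since $q>1$, we may fix $\delta$, independently of $u$, such that

$$\max_Eu\le\max_{k\le j\le k+3}\gamma_D(u)U_j+\max_{i\le2}|u(z_i)|+\|\nabla u\|_q.$$

If $\gamma_D(u)<0$, the first term on the right is at most $\gamma_D(u)/\varepsilon$ by (3.8), and (ii) follows. If $\gamma_D(u)\ge0$, there is nothing to prove. ∎

## 4. Refinements that lock bounded functions

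For $u\in L^1(\Omega)$, define

$$d_{\mathcal T}(u)=\sum_{S\in\mathcal T}\ \inf_{a\text{ affine}}\|u-a\|_{L^1(S)}.$$

This seminorm is continuous on $L^1(\Omega)$. A function $u\in W^{1,1}(\Omega)$ with $d_{\mathcal T}(u)=0$ has a bounded gradient and therefore belongs to $P_1(\mathcal T)$.

**Proposition 4.1.** *Let $\mathcal T$ be a triangulation of $\Omega$. There are constants $C,m_0$ and an edge vector $e_S$ of each $S\in\mathcal T$ such that, for every integer $m\ge m_0$ and every $q\in(1,2]$, there is a refinement $\mathcal T'$ of $\mathcal T$ with $1/(Cm)\le h(\mathcal T')\le C/m$ and the following properties.*

*(i) For every $f\in W^{2,\infty}(\Omega)$ there is $v\in P_1(\mathcal T')$, vanishing on $\partial\Omega$ if $f$ does, with $\|f-v\|_{1,N}\le Cm^{-1}\|f\|_{2,\infty}$.*

*(ii) Every $u\in P_1(\mathcal T')$ satisfies $d_{\mathcal T}(u)\le Cm^{-1}([u]_{\mathcal T'}+\|u\|_{1,q})$.*

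*(iii) Let $S\in\mathcal T$ and $0\le\phi\in C_c^\infty(\operatorname{int}S)$. If $u\in P_1(\mathcal T')$, $M\ge0$ and $\max_Tu\ge-M$ for all $T\in\mathcal T'$, then*

$$\int_Su\,\partial_{e_S}^2\phi\,dx\le C_\phi m^{-1}(M+\|u\|_{1,q}),$$

*where $C_\phi$ depends only on $\phi$ and $\mathcal T$.*

*Proof.* Steps 1–3 are carried out in each $S\in\mathcal T$. Constants $c,C$ depend only on $\mathcal T$.

*Step 1: A difference scheme whose solutions are affine.* Let $m\ge N+3$. Let $Z$ consist of the points of $S$ whose barycentric coordinates are positive integer multiples of $1/m$. Its convex hull $S'$ is the simplex on which all these coordinates are at least $1/m$.

For each face $F$ of $S'$ of positive dimension, including $S'$ itself, choose an edge vector $e_F$ of $S$ parallel to $F$. If $F\ne S'$, let $n_F$ be the outer unit normal of a facet of $S'$ containing $F$. For $F=S'$, let $n_F$ be any unit vector orthogonal to $e_F$, and write $e_S=e_{S'}$. These choices are made independently of $m$.

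A *rod* is a segment $F\cap(x+\mathbb Re_F)$, where $x\in Z$ lies in the relative interior of $F$. Its end points belong to $Z\cap\partial F$, and distinct rods have disjoint relative interiors. The *nodes* of a rod are its points in $Z$ and the midpoints between consecutive ones. A *link* is a segment between consecutive nodes. Each node $x$ other than a vertex of $S'$ is interior to exactly one rod. We call such a node *inner* and denote its neighbours on that rod by $x^\pm=x\pm e_F/(2m)$.

For a function $g$ on the nodes, put

$$\mathcal Lg(x)=g(x^+)-2g(x)+g(x^-).$$

If $\mathcal Lg=0$ at all inner nodes and $g=0$ at the vertices of $S'$, then $g=0$. This follows by induction on the dimension of the faces, since $g$ is affine along each rod. Consequently, if $a$ is the affine function that agrees with an arbitrary $g$ at the vertices of $S'$, then

$$\max|g-a|\le C_m\max|\mathcal Lg|, \tag{4.1}$$

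with a constant $C_m$ depending on $m$.

*Step 2: A complex along the rods.* For an inner node $x$ in the relative interior of $F$, let

$$x^*=x+\kappa n_F/m\ \text{ if }x\in Z,\qquad x^*=x-\kappa n_F/m\ \text{ otherwise}.$$

We claim that the triangles $[x^-,x,x^*]$ and $[x,x^+,x^*]$, with their faces, form a complex in $\operatorname{int}S$ for a small $\kappa>0$ independent of $m$. After magnification by $m$, only finitely many local configurations occur up to translation. It therefore suffices to check each configuration as $\kappa\to0$.

Along one rod, the pairs of triangles lie alternately on its two sides and meet in common faces. Triangles from different rods are disjoint for small $\kappa$ unless their links share a node $y\in Z\cap\partial S'$. In that case, we compare their tangent cones at $y$.

For a rod ending at $y$, the cone shrinks to the direction of that rod as $\kappa\to0$, and different rods have different directions. For a rod passing through $y$, each cone either shrinks to one of the directions $\pm e_F$ or lies in the half-plane $\mathbb Re_F+\mathbb R_+n_F$. Since $n_F$ is an outer normal, this half-plane contains the direction of no other rod at $y$. Thus the triangles meet only in $y$, which proves the claim.

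For small $\kappa$, the triangles do not cover a neighbourhood of any vertex. This is clear for $N\ge3$. For $N=2$, they cover at most a half-plane and a bounded number of angles of size $O(\kappa)$. Fix such a $\kappa$. At every vertex $y$, attach a small $N$-simplex $P_y\subset\operatorname{int}S$ that has $y$ as a vertex and meets the triangles only there. Choose the $P_y$ pairwise disjoint and, after magnification by $m$, from a fixed finite list up to translation.

Call the resulting complex $\mathcal C_0$. Its simplices of positive dimension are uniformly shape-regular with diameter comparable to $1/m$. Disjoint simplices have distance at least $c/m$ from each other, and all simplices have distance at least $c/m$ from $\partial S$. Finally, (3.1) holds with a constant independent of $m$.

*Step 3: Bending the rods.* For small $\theta\ge0$, keep the vertices of $S'$ fixed and move each inner node $x$ to the point $x_\theta$ determined by

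$$x_\theta=\tfrac{1-\theta}2\big((x^-)_\theta+(x^+)_\theta\big)+\theta x^*. \tag{4.2}$$

By step 1, this linear system is uniquely solvable at $\theta=0$, where its solution is $x$. Hence it is solvable for small $\theta$, and $x_\theta\to x$ as $\theta\to0$.

Keep all other vertices and $\partial S$ fixed, and extend the displacement affinely to the simplices. By (3.1), its Lipschitz constant on $|\mathcal C_0|\cup\partial S$ tends to zero. For small $\theta>0$, depending on $m$, the image is thus a complex with the same uniform properties as $\mathcal C_0$. By (4.2), each quadruple $((x^-)_\theta,x^*,(x^+)_\theta,x_\theta)$ is a free dart with weights $(\frac{1-\theta}2,\theta,\frac{1-\theta}2)$. Let $\mathcal C$ be the union of these complexes over all $S$.

*Step 4: The triangulation and assertion (i).* Let $\|f\|_{2,\infty}\le1$. On $|\mathcal C|$, let $g$ be the nodal interpolant of $f$ minus $f$, and set $g=0$ on each $\partial S$. On each simplex of $\mathcal C$, we have $|g|\le Cm^{-2}$ and the Lipschitz constant of $g$ is at most $C/m$. By the uniform properties of step 2, $g$ is $C/m$-Lipschitz on $(|\mathcal C|\cap S)\cup\partial S$. Extend it to $S$ with the same constant. Then $f+g\in V(\mathcal C)$, $g=0$ on $\partial\Omega$ and $\|g\|_{1,N}\le C/m$.

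The unit ball of $W^{2,\infty}(\Omega)$ is precompact in $W^{1,N}(\Omega)$. Take finite $1/m$-nets of this ball and of its subset with zero boundary values, and let $\mathcal F$ consist of the corresponding functions $f+g$.

Apply lemma 3.4 to the darts one after another, each time replacing the members of $\mathcal F$ by their approximations. The darts not yet treated remain free, and simplices that have been added are never removed. Finally, apply lemma 3.2. If the parameter $\varepsilon$ in these lemmas is small enough, the resulting $\mathcal T'$ satisfies (i) and $h(\mathcal T')\le C/m$. The displaced simplices $P_y$ are elements of $\mathcal T'$, so $h(\mathcal T')\ge c/m$.

*Step 5: Assertions (ii) and (iii).* Let $u$ and $M$ be as in (iii), and put $\hat u(x)=u(x_\theta)$ for each node $x$. Since $u$ is affine on the displaced $P_y$, its values at the vertices of the darts are bounded by $Cm^N\|u\|_1$. Lemma 3.4(ii) therefore gives

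$$\mathcal L\hat u(x)\le Cm^N(\varepsilon+\theta)(M+\|u\|_{1,q})\le\tau(M+\|u\|_{1,q}) \tag{4.3}$$

at every inner node. Here $\tau=\min\{m^{-3},(mC_m)^{-1}\}$, and the last inequality is ensured by choosing first $\theta$ and then $\varepsilon$ small enough.

For $x\in Z$, let $B_x$ be the intersection of $S$ with the ball of radius $C/m$ about $x$. For suitable $C$, these convex sets cover $S$ with bounded overlap, and $B_x$ contains the displaced $P_x$. The volumes of $B_x$ and of this simplex are comparable. The mean of $u$ over the simplex differs from $\hat u(x)$ by at most $C/m$ times the modulus of its constant gradient there. Poincaré's inequality thus yields

$$\sum_{x\in Z}\int_{B_x}|u(y)-\hat u(x)|\,dy\le\frac Cm\|\nabla u\|_1. \tag{4.4}$$

To prove (ii), apply (4.3) to $u$ and $-u$ with $M=[u]_{\mathcal T'}$. By (4.1) and (4.4), there is an affine function $a$ with

$$\|u-a\|_{L^1(S)}\le\frac Cm\big([u]_{\mathcal T'}+\|u\|_{1,q}+|\nabla a|\big).$$

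Since $|\nabla a|\le C(\|u\|_1+\|u-a\|_{L^1(S)})$, the last term can be absorbed for $m\ge m_0$. Summation over $S$ gives (ii).

For (iii), we may assume that $m$ is large in terms of $\phi$, as the remaining cases follow by enlarging $C_\phi$. Write $e=e_S$. For $x\in Z\cap\operatorname{supp}\phi$,

$$\hat u(x+e/m)-2\hat u(x)+\hat u(x-e/m)=\mathcal L\hat u(x^-)+2\mathcal L\hat u(x)+\mathcal L\hat u(x^+).$$

The set $Z$ is the part in $\operatorname{int}S$ of a translated lattice whose cell volume $\nu$ is comparable to $m^{-N}$. Multiply the last identity by $\nu m^2\phi(x)$, sum by parts and use (4.3). This gives

$$\nu\sum_{x\in Z}\hat u(x)\,m^2\big(\phi(x+e/m)-2\phi(x)+\phi(x-e/m)\big)\le C_\phi m^{-1}(M+\|u\|_{1,q}).$$

By (4.4) and Taylor's formula, the left side differs from $\int_Su\,\partial_e^2\phi\,dx$ by at most $C_\phi m^{-1}\|u\|_{1,1}$. ∎

## 5. Application to constraint sets and variational inequalities

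### (a) First-order meshes

*Proof of theorem 2.2.* Obtain $\mathcal T_n$ from proposition 4.1 with $\mathcal T=\mathcal T_0$, $m=m_0+n$ and $q=1+1/n$. Since $h_n$ is comparable to $1/m$, assertion (i) follows. For fixed $p>1$ and large $n$, we have $\|\cdot\|_{1,q}\le C\|\cdot\|_{1,p}$. Assertion (iv) then follows by passing to the limit in proposition 4.1(iii).

Let $w$ be a weak limit of a subsequence of $w_n\in K_n$. Proposition 4.1(ii) gives $d_{\mathcal T_0}(w)=0$, and (2.3) gives $|w|\le\alpha$. This is (M1). Condition (M2) holds with constant sequences, since $K(X)\cap P_1(\mathcal T_0)\subset K_n$. This proves (ii).

The sets in (iii) are uniformly bounded in $L^\infty(\Omega)$, so their weak limit points also lie in $P_1(\mathcal T_0)$. The bound $|\nabla w_n|\le\alpha+\omega_\alpha(h_n)$ passes to the limit by convexity. Again, (M2) holds with constant sequences. ∎

### (b) Nested meshes

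*Proof of theorem 2.1.* Let $q_i=1+1/i$ and

$$\mathcal B_i=\{u:\|u\|_\infty+\|u\|_{1,q_i}\le1\},\qquad i\ge1.$$

These sets are compact in $L^1(\Omega)$. Suppose that $\mathcal T_n$ has been constructed. Choose $0<t_n\le2^{-n}$ such that the $t_n$-neighbourhood $O_n$ of the element boundaries of $\mathcal T_n$ has measure at most $2^{-n}$. Choose $0<\varepsilon_n\le t_n^{N+3}$, with $\varepsilon_n\le\varepsilon_{n-1}/2$ if $n\ge1$. By compactness, there is $\beta_n>0$ such that, for $i\le n+1$,

$$u\in\mathcal B_i,\ d_{\mathcal T_n}(u)\le\beta_n\quad\Longrightarrow\quad\operatorname{dist}_{L^1}(u,\mathcal B_i\cap P_1(\mathcal T_n))\le\varepsilon_n. \tag{5.1}$$

Obtain $\mathcal T_{n+1}$ from proposition 4.1 with $\mathcal T=\mathcal T_n$, $q=q_{n+1}$ and a large $m$. We first require $C(\mathcal T_n)/m\le2^{-n}$. This gives $h_n\to0$ and, by the density of smooth functions, assertion (i).

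Now let $i\le n+1$ and let $u\in P_1(\mathcal T_{n+1})$ satisfy $[u]_{\mathcal T_{n+1}}+\|u\|_{1,q_i}\le1$. The truncation $\bar u$ of $u$ at the levels $\pm[u]_{\mathcal T_{n+1}}$ belongs to $\mathcal B_i$, and $|u-\bar u|\le h_{n+1}|\nabla u|$ a.e. By proposition 4.1(ii), both $\|u-\bar u\|_1$ and $d_{\mathcal T_n}(\bar u)$ are at most $C(\mathcal T_n)/m$. In view of (5.1), we can take $m$ so large that all such $u$ satisfy

$$\operatorname{dist}_{L^1}(u,\mathcal B_i\cap P_1(\mathcal T_n))\le2\varepsilon_n. \tag{5.2}$$

This completes the construction.

Since $[v]_{\mathcal T_n}\le\|v\|_\infty$, estimate (5.2) can be applied repeatedly, from any level $l>n$ down to the level $n\ge i$. By homogeneity,

$$\operatorname{dist}_{L^1}(u,P_1(\mathcal T_n))\le4\varepsilon_n\big([u]_{\mathcal T_l}+\|u\|_{1,q_i}\big)\quad\forall u\in P_1(\mathcal T_l).$$

Let $w$ be as in (ii) and choose $i$ with $q_i\le p$. Letting $l\to\infty$ along the subsequence, we find a constant $A$ with

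$$\operatorname{dist}_{L^1}(w,P_1(\mathcal T_n))\le A\varepsilon_n\quad\forall n\ge i.$$

Let $\varrho_t$ be a standard mollifier of radius $t$. For $x\in\Omega\setminus O_n$, every $v\in P_1(\mathcal T_n)$ is affine on the ball of radius $t_n$ about $x$, so $D^2(v*\varrho_{t_n})(x)=0$. It follows that

$$|D^2(w*\varrho_{t_n})(x)|\le CAt_n^{-N-2}\varepsilon_n\le CAt_n.$$

By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many $O_n$. If $w\in W^{2,1}(B)$, the left side converges to $|D^2w(x)|$ for almost every $x\in B$. Hence $D^2w=0$ in $B$. ∎

### (c) Obstacle problems

For $f\in L^2(\Omega)$, consider

$$J(w)=\frac12\int_\Omega|\nabla w|^2\,dx-\int_\Omega fw\,dx,\qquad w\in H_0^1(\Omega).$$

**Corollary 5.1.** *Let $(\mathcal T_n)$ be the nested sequence of theorem 2.1, let $\alpha>0$ be constant and let $f\in L^2(\Omega)\setminus\{0\}$. The finite-element solutions of the unconstrained problem converge in $H_0^1(\Omega)$ to its exact solution. However, if $u$ minimizes $J$ over $K(H_0^1(\Omega))$ and $u_n$ minimizes $J$ over any discretization $K_n$, then*

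$$\liminf_{n\to\infty}\|u_n-u\|_2>0.$$

*Proof.* The first statement follows from Céa's lemma and theorem 2.1(i), since $N\ge2$.

It is classical that $u\in H^2_{\rm loc}(\Omega)$. Indeed, let $b(s)=\operatorname{sign}(s)(|s|-\alpha)^+$. Then $u$ is the limit as $t\to\infty$ of the solutions $u^t\in H_0^1(\Omega)$ of $-\Delta u^t+tb(u^t)=f$. Testing with $b(u^t)$ gives $\|tb(u^t)\|_2\le\|f\|_2$, and hence $\Delta u\in L^2(\Omega)$.

The sequence $(u_n)$ is bounded in $H_0^1(\Omega)$ because $0\in K_n$. If a subsequence converged to $u$ in $L^2(\Omega)$, theorem 2.1(ii) would show that $u$ is affine, so that $u=0$. The optimality condition would then give $\int_\Omega fw\,dx\le0$ for all feasible $w$, which forces $f=0$. ∎

**Example 5.2 (An inactive obstacle).** Use the meshes of theorem 2.2 and $\alpha=1$. Let $u\ne0$ be smooth, with compact support in the interior of an element $S$ of $\mathcal T_0$ and $|u|\le\frac12$. Set $f=-\Delta u$. Then $u$ minimizes $J$ without constraints, under the constraint $w\ge-1$, and under the constraint $|w|\le1$. The three discrete problems behave differently.

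- Without constraints, the error in $H_0^1(\Omega)$ is $O(h_n)$, by (2.2).
- Under $w\ge-1$, imposed at nodes or at barycentres, no subsequence converges to $u$. This follows from theorem 2.2(iv), since $u$ is not concave in the direction $e_S$.
- Under $|w|\le1$, the discrete solutions converge to zero in $H_0^1(\Omega)$. Indeed, by theorem 2.2(ii) and the stability of minimizers under Mosco convergence [12], they converge to the minimizer over the feasible part of $P_1(\mathcal T_0)$. On that set, $\int_\Omega fw\,dx=0$.

## 6. Conclusion

For $1<p\le N$, the Galerkin property does not imply the density property (1.1), even for nested linear finite elements and a constant bound. In particular, shape regularity in [1, Theorem 5.4, Corollary 5.6 and Theorem 5.9] can be replaced neither by convergence of the finite-element spaces nor by first-order approximation of smooth functions in the energy norm. For constraints on function values, the Galerkin property in a single space $W^{1,q}$ with $q>N$ suffices for all $1<p\le q$, so the exponent $N$ in our examples cannot be increased.

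Our results do not cover $p=1$, where the flat simplices of lemma 3.4 no longer enforce a linear relation between nodal values. Nor do they cover the Raviart–Thomas discretizations of [1]. For one-sided constraints, the counterexample is proved only without the requirement that the meshes be nested.

## Appendix A. Extension of simplicial complexes

*Proof of lemma 3.1.* We show that every finite simplicial fan $\Sigma$ in $\mathbb R^n$ is a subfan of a complete simplicial fan. The lemma follows by adding the boundary of the given simplex to the complex, placing both in $\mathbb R^N\times\{1\}$ and taking cones.

We use induction on $n$, the case $n=0$ being trivial. As in lemma 3.2, starring the cones outside a subfan makes that subfan full.

*Step 1: Extension to a neighbourhood.* Let $\Sigma'\supset\Sigma$ be a simplicial fan, and let $\sigma\in\Sigma$ have generators $a_1,\dots,a_r$, $r\ge1$. The cones of $\Sigma'$ containing $\sigma$ project to a simplicial fan in $\sigma^\perp$. By induction, this is a full subfan of a complete simplicial fan.

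Lift each old ray to its original generator. Lift each new ray with unit generator $v$ to $b+\varepsilon v$, where $b=\sum_ia_i$. Add to $\Sigma'$ the sums of $\sigma$ with all lifted cones, together with their faces. By fullness, each new cone contains a new ray, and each point in its relative interior has the form

$$x=y+sb+\varepsilon w,\qquad s>0,\quad|w|\le s,$$

with $y$ in an old cone containing $\sigma$.

On $|\Sigma'|$, consider the minimum of the piecewise linear coordinate functions of $a_1,\dots,a_r$. It is Lipschitz by (3.1), it is at least $s$ at $y+sb$, and it vanishes on all cones not containing $\sigma$. For small $\varepsilon$, the point $x$ therefore lies in none of those cones. Projection to $\sigma^\perp$ shows that it lies in no old cone containing $\sigma$ either.

Two new cones whose relative interiors meet have the same projection. They are then faces of one simplicial cone and hence equal. We have thus enlarged $\Sigma'$ to a fan that covers a neighbourhood of the relative interior of $\sigma$. Treating all non-zero cones of $\Sigma$ in turn, we obtain a fan $\Sigma'$ that covers a neighbourhood of $|\Sigma|\setminus\{0\}$.

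*Step 2: Completion.* Make $\Sigma$ full in $\Sigma'$, and let $\mathcal B$ be the subfan of cones meeting $|\Sigma|$ only at the origin. The boundary of $|\Sigma'|$ lies in $|\mathcal B|$. By subdividing a hyperplane arrangement, choose a complete simplicial fan $\Pi$ such that every cone of $\Sigma'$ is a union of cones of $\Pi$.

Every cone of $\Sigma'$ has the form $\sigma+\tau$ with $\sigma\in\Sigma$ and $\tau\in\mathcal B$. Replace it by the cones $\sigma+\tau'$ with $\tau'\in\Pi$ and $\tau'\subset\tau$. Together with the cones of $\Pi$ in the closure of $\mathbb R^n\setminus|\Sigma'|$, these form a complete simplicial fan containing $\Sigma$. ∎
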